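# Transformation cannot be noiseless in a stationary autonomous channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Kolchinsky and Corominas-Murtra split mutual information into copy and transformation information. For general channels, transformation is compatible with zero noise. We determine how far this remains true for channels generated by a finite, time-homogeneous, continuous-time Markov chain in a stationary state. We assume nothing about rates, reversibility or dissipation. If such a channel returns its input with probability $f$, then $f\ge\exp(-6e^{2H(Y|X)})$, whatever the alphabet size. As $f\to0$, the least possible noise $H(Y|X)$ is $\frac12\log(2\pi e\log(1/f))+o(1)$. On $n$ messages, the largest transformation information in this class is $\log n-\frac12\log(2\pi e\log\log n)+o(1)$. If no information may be copied, it is $\log n-\frac12\log(2\pi e\log n)+o(1)$. A Poisson process on a cycle attains all three asymptotic values.

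## I. Introduction

A channel can carry information without preserving the identity of its messages. Kolchinsky and Corominas-Murtra [1] quantified this by splitting the entropy at the destination into three parts,
$$H(Y)=I^{\rm copy}+I^{\rm trans}+H(Y|X),$$
which measure copying, transformation and noise. The last two are conceptually different. A permutation of $n$ equally likely messages with no fixed points has $I^{\rm trans}=\log n$ and no noise. More generally, Ref. [1] observes that channels with no copy information exist at every level of mutual information.

The application in Ref. [1] concerns a narrower class. Amino acid substitution is described there by a channel $e^{\tau Q}$, where $Q$ is a constant rate matrix and the source is stationary. The same description applies to any Markov jump process observed twice in a steady state. How much can such a channel transform, and how little noise can it get away with?

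Noise can be traded against copying in a simple way. Let messages move around a cycle at rate $r$. A message is then left unchanged with probability about $e^{-r}$, while the noise is only about $\frac12\log(2\pi er)$. One might hope to do better with widely separated rates, nested cycles, or funnels that gather a spreading distribution back together. We prove that no finite network does better asymptotically, even in the additive constant.

Several related restrictions on Markov dynamics are known.

- Every matrix generated by a master equation satisfies $\prod_xP(x,x)\ge\det P>0$ [2], which excludes approximate permutations [3]. However, rapid exchange between just two messages makes the determinant arbitrarily small while adding little noise.
- Runnenberg's eigenvalue condition [4,5] and the Aldous–Shepp bound on absorption times [6] weaken as the number of states grows.
- The Blackwell–Freedman inequality $\int_0^1P_t(x,x)\,dt\le\frac12(1+P_1(x,x))$ [7] holds in any dimension. Its right side does not tend to zero with the return probability.
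- Speed limits [8], including a recent one that discounts repeated visits [9], involve entropy production, which we leave unconstrained.

Under detailed balance, a standard argument gives $f\ge e^{-H(Y|X)}$ (Section IV). Without detailed balance, we know of no earlier lower bound on $f$ in terms of the noise alone that applies at all noise levels.

Section II states the results. Section III presents the three inequalities behind them, and Section IV examines the assumptions. Proofs are in the appendices.

## II. The noise cost of transformation

### A. Preliminaries

Logarithms are natural. Let $(X_t)$ be a Markov chain on a finite alphabet, with constant rate matrix $Q$ and transition probabilities $P_t=e^{tQ}$. We write $P_t(x,y)$ for the probability of going from $x$ to $y$. The chain starts in a stationary distribution $s$. It need not be irreducible, and we discard states with $s(x)=0$.

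We call the pair $X=X_0$, $Y=X_1$ a *stationary autonomous channel*. Other time lags can be absorbed into $Q$. The *fidelity* of the channel is
$$f=\Pr(Y=X)=\sum_xs(x)P_1(x,x).$$

Let $d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. Following Ref. [1], the copy information of message $x$ is
$$D^{\rm copy}_x=\begin{cases}d(P_1(x,x),s(x))&\text{if }P_1(x,x)>s(x),\\0&\text{otherwise.}\end{cases}$$
With $I=I(Y:X)$, the totals are $I^{\rm copy}=\sum_xs(x)D_x^{\rm copy}$ and $I^{\rm trans}=I-I^{\rm copy}$. The *copying efficiency* is $I^{\rm copy}/I$.

### B. Noise and fidelity

Our main result is the following.

**Theorem 1.** (a) Every stationary autonomous channel satisfies
$$f\ge\exp\!\big(-6\,e^{2H(Y|X)}\big).$$
(b) Let $H_{\min}(f_0)$ be the infimum of $H(Y|X)$ over stationary autonomous channels, on all finite alphabets, with $f\le f_0$. As $f_0\to0$,
$$H_{\min}(f_0)=\tfrac12\log\!\big(2\pi e\log(1/f_0)\big)+o(1).$$

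Part (b) shows that the double exponential in (a), including its exponent $2$, cannot be improved. The lower bound in (b) follows from a statement that tolerates a few well-copied messages.

**Proposition 1.** Consider a sequence of stationary autonomous channels and numbers $\lambda\to\infty$. Let $B=\{y:P_1(y,y)>e^{-\lambda}\}$. If $s(B)=o(1/\log\lambda)$, then
$$H(Y|X)\ge\tfrac12\log(2\pi e\lambda)-o(1).$$

### C. Copying efficiency and transformation information

We can now say how much information is compatible with a low copying efficiency.

**Theorem 2.** For $n\ge2$ and $\eta\in[0,1)$, put $\Lambda=\log\min(n,1/\eta)$. Among stationary autonomous channels on at most $n$ messages with $I^{\rm copy}\le\eta I$,
$$\sup I=\log n-\tfrac12\log(2\pi e\Lambda)+o(1).$$
The error tends to zero as $\Lambda\to\infty$, uniformly in $n$ and $\eta$.

**Corollary 1.** Among stationary autonomous channels on at most $n$ messages, as $n\to\infty$,
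$$\sup_{I^{\rm copy}=0}I^{\rm trans}=\log n-\tfrac12\log(2\pi e\log n)+o(1),$$
$$\sup I^{\rm trans}=\log n-\tfrac12\log(2\pi e\log\log n)+o(1).$$

For unrestricted channels, both suprema equal $\log n$. Here the gaps diverge, and they diverge at different rates. The second value is approached by channels whose copy information tends to zero. Permitting a vanishing amount of copying therefore gains an unbounded amount of transformation.

### D. The Poisson cycle

One family attains all the asymptotic bounds. Let the chain on $\mathbb Z_n$ jump from $x$ to $x+1$ at rate $r$, with uniform source. Then $Y=X+K \pmod n$, where $K$ is Poisson with mean $r$. The maximum-entropy bound for integer-valued variables [10] gives the first inequality below, and $\Pr(K\ge n)\le r^n/n!$ gives the second:
$$H(Y|X)\le\tfrac12\log\!\big(2\pi e(r+\tfrac1{12})\big),\qquad f\le e^{-r}+\frac{r^n}{n!}.\tag{1}$$

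## III. Three inequalities for Markov chains

Define the expected occupation time
$$g_y(u)=\int_0^uP_t(y,y)\,dt.$$
The heuristic behind Theorem 1 is as follows. A rarely copied state has a short occupation time, say $g$. A path through such states accumulates a timing error of order at least $\sqrt g$. Its endpoint is therefore spread over at least about $\sqrt g/g$ states. The three lemmas below supply the rigorous ingredients. None of them requires stationarity.

The first relates rare copying to short occupation.

**Lemma 1.** For every state $y$ and $0<u\le1/3$,
$$P_1(y,y)\ge\exp\!\Big(-\frac{1+u}{g_y(u)}\Big).$$

The proof applies Dyson's theorem on sumsets [11] to the level sets of the return probability.

The second limits how fast the distribution can change, regardless of the rates.

**Lemma 2.** For every state $x$ and $u>0$,
$$\int_0^\infty\sum_y\big(P_{t+u}(x,y)-P_t(x,y)\big)^2dt\le u.$$

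The proof follows the area of the zonotope generated by two solutions of the master equation. It is classical that stochastic maps shrink this zonotope [12]. We show that the lost area pays for the motion of every individual state.

The third shows that all returns to a state contribute to the timing error.

**Lemma 3.** Consider a finite continuous-time chain that is absorbed almost surely, at time $\zeta$. Let $G(x,z)$ be the expected time spent in the transient state $z$, starting from $x$. Then
$$\operatorname{Var}_x\zeta\ge\sum_zG(x,z)\,G(z,z).$$

Since $G(z,z)\ge G(x,z)$, Cauchy–Schwarz recovers the Aldous–Shepp inequality $\operatorname{Var}\zeta\ge(\mathbb E\zeta)^2/n$ for $n$ transient states. As in their proof [6], we work with the expected remaining lifetime.

## IV. The assumptions, and substitution models

Stationarity is needed. On $2k$ states, let each $j\le k$ jump at rate $r$ to the absorbing state $j+k$. Take the source uniform on $\{1,\dots,k\}$. As $r\to\infty$, both the fidelity and the noise vanish, while $I^{\rm trans}\to\log k$.

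Constant rates are also needed. With time-dependent rates and one auxiliary state, any permutation can be approximated arbitrarily well [3].

Many substitution models, including the one analyzed in Ref. [1], satisfy detailed balance. For them, Jensen's inequality gives
$$f=\sum_{x,y}s(x)P_{1/2}(x,y)^2\ge e^{-H(X_{1/2}|X_0)}\ge e^{-H(Y|X)}.$$
A reversible model thus needs noise at least $\log(1/f)$. Theorem 1 shows that irreversibility can lower this to $\frac12\log\log(1/f)+O(1)$, and no further. Our bounds concern large alphabets, and give no useful numerical constraint for twenty amino acids.

## V. Discussion

In a stationary autonomous channel, fidelity can tend to zero only if noise tends to infinity. We have found the exact asymptotic rate of this trade-off and the limits it places on transformation information. Theorem 1(a) is also a necessary condition, free of the alphabet size, for a stochastic matrix to have the form $e^Q$.

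Two questions remain open. The proof of Proposition 1 uses compactness and gives no explicit rate for the $o(1)$ terms. We also do not know which channels minimize the noise at a fixed, moderate fidelity.

## Appendix A: Proofs of the three lemmas

Applying the strong Markov property at the first visit to $y$ after time $a$ gives
$$\int_a^{a+u}P_t(x,y)\,dt\le g_y(u)\qquad(a\ge0).\tag{2}$$
In particular, $g_y$ is subadditive.

### 1. Proof of Lemma 1

We use the following case of Dyson's theorem [11]. Let $A_1,\dots,A_k$ be sets of positive integers with $\sum_i|A_i\cap[1,m]|\ge m$ for all $m=1,\dots,M$. Then $M=j_1+\dots+j_k$ for some $j_i\in A_i\cup\{0\}$.

Write $p(t)=P_t(y,y)$ and $g=g_y$. Let $k=\lfloor(1+u)/g(u)\rfloor+1$, so that $kg(u)>1+u$. For a large integer $M$, put $A_i=\{j\ge1:p(j/M)\ge i/k\}$. If $L$ is a Lipschitz constant for $p$, then
$$\nu(m):=\sum_{i=1}^k|A_i\cap[1,m]|=\sum_{j=1}^m\lfloor kp(j/M)\rfloor\ge kMg(m/M)-m-\frac{kLm}{M}.$$

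If $m/M\le u$, subadditivity gives $g(m/M)\ge mg(u)/(2uM)$. Hence
$$\frac{\nu(m)}m\ge\frac{kg(u)}{2u}-1-\frac{kL}M.$$
Since $kg(u)/(2u)>(1+u)/(2u)\ge2$, this is at least $1$ for large $M$.

If $u<m/M\le1$, then for large $M$,
$$\nu(m)\ge\nu(\lfloor uM\rfloor)\ge M\big(kg(u)-u-o(1)\big)\ge M\ge m.$$

Dyson's theorem therefore applies. Using $p(t+t')\ge p(t)p(t')$ and $p(0)=1$,
$$p(1)\ge\prod_{i=1}^kp(j_i/M)\ge\frac{k!}{k^k}\ge e^{1-k}\ge e^{-(1+u)/g(u)}.\qquad\blacksquare$$

### 2. Proof of Lemma 2

Let $a_y(t)=\int_t^{t+u}P_v(x,y)\,dv$ and $b_y=\dot a_y=P_{t+u}(x,y)-P_t(x,y)$. The planar vectors $w_y=(a_y,b_y)$ satisfy $\dot w_z=\sum_yQ(y,z)w_y$. With $(a,b)\times(a',b')=ab'-ba'$, define
$$\Phi(w)=\sum_{\{y,z\}}|w_y\times w_z|,$$
where the sum is over unordered pairs of states.

The function $\Phi$ is locally Lipschitz. Its one-sided directional derivative $\Phi'(w;e)$ is sublinear in $e$, because it is a sum of one-sided derivatives of $|\cdot|$ applied to linear functions of $e$.

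For $y\ne z$, let $e^{yz}$ have component $-w_y$ at $y$, component $w_y$ at $z$, and zero elsewhere. Then $\dot w=\sum_{y\ne z}Q(y,z)e^{yz}$. Passing from $w$ to $w+\epsilon e^{yz}$, with $0<\epsilon<1$, multiplies the term $|w_y\times w_z|$ by $1-\epsilon$. For any third state $c$,
$$(1-\epsilon)|w_y\times w_c|+|(w_z+\epsilon w_y)\times w_c|\le|w_y\times w_c|+|w_z\times w_c|.$$
So $\Phi'(w;e^{yz})\le-|w_y\times w_z|$. By sublinearity, for almost every $t$,
$$\dot\Phi\le-\sum_{y\ne z}Q(y,z)|w_y\times w_z|\le-\sum_z\dot w_z\times w_z=-2\sum_zb_z^2+\frac d{dt}\sum_za_zb_z.$$

Put $\Psi=\Phi-\sum_za_zb_z$, so that $\dot\Psi\le-2\sum_zb_z^2$. We have
$$|\Psi|\le\sum_ya_y\sum_z|b_z|=u\sum_z|b_z|.$$
Thus $\Psi(0)\le2u$. Also $\Psi(t)\to0$, since $P_t$ converges for a finite chain. Integrating proves the lemma. $\blacksquare$

We will use Lemma 2 in the following form. Divide time into *cells* $[ju,(j+1)u)$, and let $\bar P^u_t$ be the average of $P$ over the cell containing $t$. On each cell $J$,
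$$\int_J(P_t-\bar P_t^u)^2dt=\frac1u\int_0^u\!dv\int_{t,\,t+v\in J}(P_{t+v}-P_t)^2dt.$$
Summing over cells and states, and using (2) for the second bound,
$$\int_0^\infty\sum_y\big(P_t(x,y)-\bar P^u_t(x,y)\big)^2dt\le\frac u2,\qquad\bar P^u_t(x,y)\le\frac{g_y(u)}u.\tag{3}$$

### 3. Proof of Lemma 3

Let $\theta(z)=\mathbb E_z\zeta$, with $\theta=0$ after absorption. For $a\ge0$, set
$$U_a(x)=\sum_{z:\,\theta(z)>a}G(x,z)-(\theta(x)-a)_+.$$
Since $\mathbb E_x\zeta^2=2\sum_zG(x,z)\theta(z)$,
$$\operatorname{Var}_x\zeta=2\int_0^\infty U_a(x)\,da.$$

On transient states, $Q\theta=-1$, so convexity gives $Q(\theta-a)_+\ge-\mathbf 1_{\theta>a}$. Applying $Q$ to the first term of $U_a$ gives exactly $-\mathbf 1_{\theta>a}$. Hence $U_a(X_t)$ is a bounded supermartingale. It vanishes after absorption and is therefore nonnegative.

Let $S=\{z:a<\theta(z)<a+G(z,z)\}$, and let $\sigma$ be the hitting time of $S$. Write $q_z=G(x,z)/G(z,z)$ for the probability of ever visiting $z$. Optional stopping gives
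$$U_a(x)\ge\mathbb E_x\Big[\sum_{z\in S}G(X_\sigma,z)-(\theta(X_\sigma)-a);\ \sigma<\infty\Big]\ge\sum_{z\in S}q_z\big(G(z,z)-\theta(z)+a\big).$$
The last step uses the strong Markov property and $\Pr(\sigma<\infty,X_\sigma=z)\le q_z$.

State $z$ belongs to $S$ for $a\in(\theta(z)-G(z,z),\theta(z))$. This interval lies in $(0,\infty)$ because $\theta(z)\ge G(z,z)$. Its term therefore integrates to $q_zG(z,z)^2/2=G(x,z)G(z,z)/2$. $\blacksquare$

## Appendix B: Proof of Theorem 1(a)

Write $h(t)=H(X_t|X_0)$. By stationarity and data processing, $h$ is nondecreasing. By the chain rule, it is subadditive.

Let $\lambda=\log(1/f)$. The claim is trivial if $\lambda\le6$, so assume $\lambda>6$. Put $L_y=-\log P_1(y,y)$. Lemma 1 gives
$$3g_y(1/3)\le\min(1,4/L_y)\le\frac{4+(\lambda-L_y)_+}{\lambda}\le\frac{4+e^{\lambda-L_y-1}}\lambda.$$
Since $\sum_ys(y)e^{\lambda-L_y}=1$, it follows that $\sum_ys(y)g_y(1/3)\le3/(2\lambda)$.

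For $t\le1$, Jensen's inequality gives $e^{-h(1)}\le e^{-h(t)}\le\sum_{x,y}s(x)P_t(x,y)^2$. Integrate this over $[0,1]$, using cells of length $u=1/k$ with $k=\lceil\sqrt\lambda\rceil\ge3$. On each cell, $\int P^2=\int(P-\bar P^u)^2+\int(\bar P^u)^2$. By (3) and the identity $\sum_xs(x)\bar P^u_t(x,y)=s(y)$,
$$e^{-h(1)}\le\frac1{2k}+k\sum_ys(y)g_y(1/k)\le\frac1{2k}+\frac{3k}{2\lambda}.$$
As $1\le k/\sqrt\lambda\le4/3$, the right side is at most $19/(8\sqrt\lambda)<\sqrt{6/\lambda}$. Hence $\lambda\le6e^{2h(1)}$. $\blacksquare$

## Appendix C: Proof of Proposition 1

We use two classical inequalities for a sum $T=\sum_iT_i$ of independent variables [13]. In both, $C_0$ is an absolute constant.

- *Kolmogorov–Rogozin.* With $\mathcal Q(T,\ell)=\sup_a\Pr(a\le T\le a+\ell)$,
$$\mathcal Q(T,\ell)\le C_0\Big(\sum_i\big(1-\mathcal Q(T_i,\ell)\big)\Big)^{-1/2}.$$
- *Berry–Esseen.* The distribution function of the standardized sum differs from the standard normal one by at most $C_0\sum_i\mathbb E|T_i-\mathbb ET_i|^3/(\operatorname{Var}T)^{3/2}$.

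Suppose the proposition fails. Along a subsequence, for some fixed $\gamma>0$,
$$h(1)\le\tfrac12\log(2\pi e\lambda)-\gamma.\tag{4}$$
Fix $\varepsilon\in(0,1/4)$ such that $c=1-3\varepsilon$ satisfies $-\frac12\log c<\gamma$. Below, $\lambda$ is large and constants $C$ may depend on $\varepsilon$. By Lemma 1 and subadditivity, every $y\notin B$ satisfies
$$g_y(u)\le\frac{1+u}\lambda\quad(u\le1/3),\qquad g_y(2)\le\frac8\lambda.\tag{5}$$

### 1. Observing the chain at a random time

Let $\delta$ be either $\delta_1=\lambda^{-0.45}$ or $\delta_2=\lambda^{-0.68}$. Take $N$ uniform on the integers in $[(1-2\varepsilon)/\delta,(1-\varepsilon)/\delta]$. Take $T_1,T_2,\dots$ exponential with mean $\delta$. These variables are independent of each other and of the chain. Define
$$T=T_1+\dots+T_N,\qquad Y_i=X_{T_1+\dots+T_i},\qquad\mathcal S=(N,Y_0,\dots,Y_N).$$
Given $\mathcal S$, the $N$ pieces of the path, including their durations $T_i$, are independent. The law of each depends only on its endpoints.

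The densities of $T_1+\dots+T_j$, summed over all $j\ge1$, equal $1/\delta$. So $T$ has density at most $2/\varepsilon$. Chebyshev's inequality gives $\Pr(T\notin[c,1])\le C\delta$ and $\mathbb E\lceil T\rceil\le1+C\delta$.

Let $\mathcal G=\{T\le1,\ X_T\notin B\}$, so that $\Pr(\mathcal G^c)=o(1/\log\lambda)$. For $\beta\in(0,1]$, define on $\mathcal G$
$$\xi=\sqrt\lambda\,P_T(X_0,X_T),\qquad\xi_\beta=\sqrt\lambda\,\bar P_T^{u}(X_0,X_T),\qquad u=\beta/\sqrt\lambda.$$
Off $\mathcal G$, set $\xi=\xi_\beta=1$.

We have $-\mathbb E\log P_T(X_0,X_T)=\mathbb Eh(T)\le h(1)\,\mathbb E\lceil T\rceil=h(1)+o(1)$. Discarding $\mathcal G^c$ costs at most $\frac12\Pr(\mathcal G^c)\log\lambda=o(1)$. So (4) implies
$$\mathbb E\log\xi\ge\gamma-\tfrac12\log(2\pi e)-o(1).\tag{6}$$

By (3) and (5) with $u=\lambda^{-1/2}$, we have $\sum_{y\notin B}\int_0^1P_t(x,y)^2dt\le5/\sqrt\lambda$ for every $x$. Combine this with the density bound on $T$, Cauchy–Schwarz and (3). The result is
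$$\mathbb E\xi\le C,\qquad\mathbb E|\xi-\xi_\beta|\le C\sqrt\beta,\tag{7}$$
uniformly in $\beta$. Equations (6) and (7) also give $\mathbb E|\log\xi|\le C$.

Given $\mathcal S$, with $Y_0=x$ and $Y_N=y\notin B$, we have $\xi_\beta\mathbf 1_{\mathcal G}=b(T)$, where
$$b(t)=\sqrt\lambda\,\bar P^u_t(x,y)\mathbf 1_{[0,1]}(t).$$
By (2) and (5), this step function satisfies
$$\sum_{\rm cells}(\text{height of }b)\le\frac8\beta,\qquad\int\sqrt\lambda\,b(t)\,dt\le8.\tag{8}$$

### 2. Returns on intermediate time scales are negligible

Let $R_\delta(x,y)=\int_0^\infty e^{-t/\delta}P_t(x,y)\,dt$, and put
$$m(y)=\lambda R_{\delta_1}(y,y),\qquad m'(y)=\lambda R_{\delta_2}(y,y).$$
From the definition and (2), for any $v>0$,
$$e^{-v/\delta}g_y(v)\le R_\delta(y,y)\le\frac{g_y(v)}{1-e^{-v/\delta}}.\tag{9}$$
Taking $v=\sqrt{\delta_1}$ and using (5) shows that $m(y)\le1+o(1)$, uniformly for $y\notin B$.

We claim that $m'(y)/m(y)\to1$ in probability when $y$ is drawn from $s$. In this step only, take $\delta=\delta_1$ and $\beta=\lambda^{-0.2}$, so the cells have length $\ell=\lambda^{-0.7}$. Define
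$$\rho(y)=\Big(1-\frac{g_y(\ell)}{R_{\delta_1}(y,y)}\Big)_+,\qquad A=\sum_{i=1}^N\rho(Y_i).$$

Given $Y_{i-1}=x$ and $Y_i=y$, the density of $T_i$ is proportional to $e^{-t/\delta}P_t(x,y)$. Decompose at the first visit to $y$. This writes the law of $T_i$ as the convolution of a probability measure with the density $e^{-t/\delta}P_t(y,y)/R_\delta(y,y)$. By (2), the conditional concentration function satisfies $1-\mathcal Q(T_i,\ell)\ge\rho(Y_i)$.

The Kolmogorov–Rogozin inequality and (8) now give
$$\mathbb E[\xi_\beta\mathbf 1_{\mathcal G}\mid\mathcal S]\le C\lambda^{0.2}A^{-1/2}.$$
Together with (7),
$$\mathbb E[\xi;\ \mathcal G,\ A\ge\lambda^{0.44}]\le C\lambda^{-0.02}+C\lambda^{-0.1}\to0.$$
Since $\log\xi$ is tight and $\Pr(\mathcal G)\to1$, it follows that $\Pr(A\ge\lambda^{0.44})\to0$.

Now $N\ge\lambda^{0.45}/2$ and $0\le A/N\le1$. Given $N$, each $Y_i$ has law $s$. Hence $\sum_ys(y)\rho(y)=\mathbb E[A/N]\to0$. By (9),
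$$e^{-\ell/\delta_2}(1-\rho(y))\,m(y)\le m'(y)\le m(y).$$
Since $\ell/\delta_2\to0$, the claim follows.

### 3. The timing error

From now on take $\delta=\delta_2$. Define
$$m=m(X_T),\qquad\mu=\mathbb E[T|\mathcal S],\qquad W=\lambda\operatorname{Var}(T|\mathcal S),\qquad Z=\sqrt{\lambda/W}\,(T-\mu).$$
Note that $\mathbb EZ^2=1$. Pass to a subsequence along which $(\xi,m,W,Z)$ converges in law to
$$(\xi_*,m_*,W_*,Z_*)\in(0,\infty)\times[0,1]\times[0,\infty]\times\mathbb R.$$
By (7), $\log^+\xi$ is uniformly integrable. Fatou's lemma and (6) show that $\log\xi_*$ is integrable, with
$$\mathbb E\log\xi_*\ge\gamma-\tfrac12\log(2\pi e).\tag{10}$$
We establish three properties of the other limits.

*First, $\log m_*$ is integrable.* On $\mathcal G$, (3) and (9) give $\xi_\beta\le em/\beta$. For $v\in(0,1]$, take $\beta=v^{2/3}$ in (7) to obtain
$$\mathbb E[\xi;\ \mathcal G,\ m\le v]\le Cv^{1/3}.$$
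Summing over dyadic ranges of $m$ gives $\mathbb E[\xi m^{-1/4};\mathcal G]\le C$. Hence $\mathbb E[\xi_*m_*^{-1/4}]\le C$ by Fatou's lemma. The assertion follows from
$$\tfrac14\log(1/m_*)\le\xi_*m_*^{-1/4}+|\log\xi_*|.$$

*Second,*
$$\mathbb E\log\min(W_*,1)\ge\log c+\mathbb E\log m_*.\tag{11}$$
To see this, condition one piece of the path on its endpoints $x$ and $y$. It is then an absorbing Markov chain, namely the Doob transform by $R_\delta(\cdot,y)$ of the chain killed at rate $1/\delta$. Its Green function satisfies
$$G(x,z)=\frac{R_\delta(x,z)R_\delta(z,y)}{R_\delta(x,y)},\qquad G(z,z)=R_\delta(z,z).$$
Applying Lemma 3 to each piece and summing gives
$$W\ge\mathbb E\Big[\int_0^Tm'(X_t)\,dt\ \Big|\ \mathcal S\Big].$$

For $\kappa>0$, the function $\chi(v)=\log(\kappa+\min(v,1))$ is bounded, concave and nondecreasing. Apply Jensen's inequality first to the conditional expectation and then to the time average. Using $\Pr(T<c)\to0$ and stationarity,
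$$\mathbb E\chi(W)\ge\mathbb E\chi\Big(\int_0^cm'(X_t)\,dt\Big)-o(1)\ge\sum_ys(y)\chi(cm'(y))-o(1).$$
By Step 2, the last sum converges to $\mathbb E\chi(cm_*)\ge\mathbb E\log(cm_*)$. Letting $\kappa\downarrow0$ proves (11). In particular, $W_*>0$ almost surely.

*Third, $Z_*$ is standard normal.* Let $\Delta$ be the largest difference between the conditional distribution function of $Z$ given $\mathcal S$ and the standard normal one. Berry–Esseen and Cauchy–Schwarz give $\Delta\le C_0\sqrt{M_4}/W$, where
$$M_4=\lambda^2\sum_{i=1}^N\mathbb E\big[(T_i-\mathbb E[T_i|\mathcal S])^4\mid\mathcal S\big].$$
We have $\mathbb EM_4\le C\lambda^2\delta_2^3=C\lambda^{-0.04}$, and $1/W$ is tight. Since $\Delta\le1$, it follows that $\mathbb E\Delta\to0$. This proves the assertion.

### 4. Comparison with a Gaussian profile

Let $\varphi$ be the standard normal density, and fix $\beta\in(0,1]$ and $\kappa>0$. Condition on $\mathcal S$, with $Y_N=y\notin B$. Put
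$$\omega(t)=W^{-1/2}\varphi\big(\sqrt{\lambda/W}(t-\mu)\big),\qquad F(t)=\frac{b(t)}{\kappa+m\,\omega(t)}.$$
Then $\sqrt\lambda\,\omega$ is the normal density with the conditional mean and variance of $T$. By (8) and the unimodality of $\omega$, the total variation of $F$ is at most $32/(\beta\kappa)$. Integration by parts gives
$$\mathbb E[F(T)|\mathcal S]\le\int F(t)\sqrt\lambda\,\omega(t)\,dt+\frac{32\Delta}{\beta\kappa}.$$

Split the integral at $|t-\mu|=r$, where $r=\lambda^{-0.47}\ge u$.

- On the inner region, the integrand is at most $\sqrt\lambda\,b/m$. By (2) and (9), this region contributes at most $\lambda g_y(2r+2u)/m\le e^{4r/\delta_1}=1+o(1)$.
- On the outer region, $|z|\varphi(z)\le1$ gives $\omega\le\lambda^{-0.03}$. By (8), this region contributes at most $8\lambda^{-0.03}/\kappa$.

Define $\psi=m\min(W,1)^{-1/2}\varphi(Z)$, so that $\psi\ge m\,\omega(T)$. Averaging over $\mathcal S$ and using (7),
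$$\mathbb E\Big[\frac\xi{\kappa+\psi};\ \mathcal G\Big]\le1+\frac{C\sqrt\beta}\kappa+o(1).$$
Let $\lambda\to\infty$ using Fatou's lemma, then $\beta\downarrow0$, and then $\kappa\downarrow0$. This gives $\mathbb E[\xi_*/\psi_*]\le1$, where $\psi_*=m_*\min(W_*,1)^{-1/2}\varphi(Z_*)$.

By Step 3, $\log\psi_*$ is integrable. Jensen's inequality, (11) and $m_*\le1$ now yield
$$\begin{aligned}\mathbb E\log\xi_*&\le\mathbb E\log m_*-\tfrac12\mathbb E\log\min(W_*,1)-\tfrac12\log(2\pi e)\\&\le\tfrac12\mathbb E\log m_*-\tfrac12\log c-\tfrac12\log(2\pi e)\\&<\gamma-\tfrac12\log(2\pi e).\end{aligned}$$
This contradicts (10). $\blacksquare$

## Appendix D: Proofs of the remaining results

**Proof of Theorem 1(b).** Let $L=\log(1/f_0)$ and $\lambda=L-\sqrt L$. If $f\le f_0$, Markov's inequality gives $s(B)\le e^{-\sqrt L}$. Proposition 1 then gives the lower bound. For the upper bound, take $r=L+1$ and $n$ sufficiently large in (1). $\blacksquare$

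**Proof of Theorem 2.** For the upper bound, consider any sequence of admissible channels with $\Lambda\to\infty$. We may assume $I\ge\log n-\frac12\log(2\pi e\Lambda)$. Then
$$\sum_ys(y)\log(ns(y))=\log n-H(Y)=O(\log\Lambda).$$
Each term is at least $-1/(en)$, so the positive terms also sum to $O(\log\Lambda)$.

Fix $\varepsilon\in(0,1/2)$, and call $y$ *heavy* if $s(y)>n^{-1+\varepsilon}$. Since $\Lambda\le\log n$, the heavy messages have total probability $O(\log\Lambda/\Lambda)$.

Set $\lambda=(1-2\varepsilon)\Lambda$. If $y\in B$ is not heavy, then $P_1(y,y)/s(y)\ge n^\varepsilon$. The inequality $d(a,b)\ge a\log(a/b)-a$ gives
$$D_y^{\rm copy}\ge e^{-\lambda}(\varepsilon\log n-1).$$
But $I^{\rm copy}\le\eta\log n\le e^{-\Lambda}\log n$. These messages therefore have total probability $O(e^{-2\varepsilon\Lambda})$.

Thus $s(B)=o(1/\log\lambda)$, and Proposition 1 gives
$$I\le\log n-\tfrac12\log\!\big(2\pi e(1-2\varepsilon)\Lambda\big)+o(1).$$
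Let $\varepsilon\downarrow0$.

For the lower bound, use the Poisson cycle on $n$ messages with $r=\Lambda+1$. By (1), its mutual information is at least the claimed value. Since $r\le\log n+1$, (1) also gives $f\le e^{-\Lambda}/2$ for large $\Lambda$. If $\Lambda=\log n$, then $f<1/n$ and $I^{\rm copy}=0$. Otherwise $e^{-\Lambda}=\eta$, and
$$I^{\rm copy}\le f\log n\le\tfrac12\eta\log n\le\eta I.\qquad\blacksquare$$

**Proof of Corollary 1.** The first formula is Theorem 2 with $\eta=0$.

For the second, put $\eta_0=\log\log n/\log n$. If $I^{\rm copy}>\eta_0I$, then $I^{\rm trans}\le\log n-\log\log n$, which is below the claimed value for large $n$. Otherwise Theorem 2 applies with $\Lambda\sim\log\log n$, and $I^{\rm trans}\le I$ gives the upper bound.

For the lower bound, apply Theorem 2 with $\eta=1/(\log n\,\log\log n)$. Again $\Lambda\sim\log\log n$, and now $I^{\rm copy}\le1/\log\log n\to0$. $\blacksquare$

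## References

1. A. Kolchinsky and B. Corominas-Murtra, *Decomposing information into copying versus transformation*, arXiv:1903.10693.
2. G. S. Goodman, *An intrinsic time for non-stationary finite Markov chains*, Z. Wahrsch. Verw. Gebiete **16**, 165 (1970).
3. J. A. Owen, A. Kolchinsky and D. H. Wolpert, *Number of hidden states needed to physically implement a given conditional distribution*, New J. Phys. **21**, 013022 (2019).
4. J. Th. Runnenberg, *On Elfving's problem of imbedding a time-discrete Markov chain in a continuous time one for finitely many states*, Proc. Kon. Ned. Akad. Wetensch. A **65**, 536 (1962).
5. E. B. Davies, *Embeddable Markov matrices*, arXiv:1001.1693.
6. D. Aldous and L. Shepp, *The least variable phase type distribution is Erlang*, Stochastic Models **3**, 467 (1987).
7. D. Blackwell and D. Freedman, *On the local behavior of Markov transition probabilities*, Ann. Math. Statist. **39**, 2123 (1968).
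8. N. Shiraishi, K. Funo and K. Saito, *Speed limit for classical stochastic processes*, Phys. Rev. Lett. **121**, 070601 (2018).
9. D. Gretsky, *Returns are free*, arXiv:2612.41518.
10. T. M. Cover and J. A. Thomas, *Elements of Information Theory* (Wiley).
11. F. J. Dyson, *A theorem on the densities of sets of integers*, J. London Math. Soc. **20**, 8 (1945). See also M. B. Nathanson, *Additive number theory and the Dyson transform*, arXiv:2407.12253, Theorem 4.
12. D. Blackwell, *Equivalent comparisons of experiments*, Ann. Math. Statist. **24**, 265 (1953). See also G. Koshevoy and K. Mosler, *The Lorenz zonoid of a multivariate distribution*, J. Amer. Statist. Assoc. **91**, 873 (1996).
13. V. V. Petrov, *Limit Theorems of Probability Theory* (Oxford University Press, 1995), Chapters 2 and 5.
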